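\documentclass[12pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\erf}{erf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}

\begin{document}

\title{free multiplicative convolution and products of conjugacy classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the total variation distance from Haar measure on $\SU(N)$ to a product of $k\geq2$ independent matrices, each uniformly distributed on a conjugacy class. The error tends to zero as $N\to\infty$, uniformly in $k$ and in the classes. The answer is the distance between two Gaussian sequences whose parameters come from free multiplicative convolutions of the spectra. This gives necessary and sufficient conditions for convergence to Haar measure for arbitrary triangular arrays of growing dimension. For infinitesimal arrays, and for three or more equal classes, the distance is asymptotically an error function of $N/2$ times the square root of the negative free entropy.
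\end{abstract}
\maketitle

\section{Introduction}

Given $A\in\SU(N)$, let $\nu_A$ be its empirical eigenvalue distribution on the unit circle $\mathbb{T}$, and let $\tr A=N^{-1}\Tr A$. The moments of a measure $\mu$ on $\mathbb{T}$ are written $\widehat\mu(n)=\int\zeta^n\,d\mu(\zeta)$. For $k\geq2$ and $A_1,\dots,A_k\in\SU(N)$, consider the random matrix
\[
W=(U_1A_1U_1^*)(U_2A_2U_2^*)\cdots(U_kA_kU_k^*),
\]
where the $U_j$ are independent and Haar distributed, and the free multiplicative convolution
\[
\nu=\nu_{A_1}\boxtimes\nu_{A_2}\boxtimes\cdots\boxtimes\nu_{A_k}.
\]
For fixed $k$ and large $N$, the measure $\nu$ approximates the eigenvalue distribution of $W$ \cite{Vo}.

Bercovici and Wang \cite{BW} characterized the weak convergence of such convolutions for infinitesimal triangular arrays. Their last theorem concerns convergence to the Haar measure $m$ on $\mathbb{T}$, and its proof shows that this happens exactly when $\widehat\nu(1)\to0$. The corresponding question for $W$ is finer, since it involves all statistics of the matrix: how far is $W$ from a Haar distributed element $H$ of $\SU(N)$ in total variation?

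We answer this question with no infinitesimality or other assumption on the factors. Number them so that $|\tr A_1|\leq\cdots\leq|\tr A_k|$, which changes neither $\nu$ nor the law of $W$. Put $\nu'=\nu_{A_2}\boxtimes\cdots\boxtimes\nu_{A_k}$ and
\begin{equation}\label{par}
a_n=N\widehat\nu(n),\qquad s=|\widehat{\nu'}(1)|^2,\qquad
q=\tr(A_1^2)\bigl(\widehat{\nu'}(2)-\widehat{\nu'}(1)^2\bigr).
\end{equation}
Since $s+|q|\leq1$, there is a sequence $Y=(Y_n)_{n\geq1}$ of independent, possibly degenerate, Gaussian variables in $\mathbb{C}$ with
\begin{equation}\label{gauss}
\E Y_n=\frac{a_n}{\sqrt n},\qquad \E|Y_n-\E Y_n|^2=1-s^n,\qquad \E(Y_n-\E Y_n)^2=q^n.
\end{equation}
Let $Z$ be the standard sequence, for which all the parameters vanish. We write $d(\cdot,\cdot)\in[0,1]$ for the total variation distance between the laws of two random elements. Our main result, Theorem \ref{main}, is that
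\[
d(W,H)=d(Y,Z)+o(1),\qquad N\to\infty,
\]
uniformly in $k$ and $A_1,\dots,A_k$. We do not obtain a rate for the error. The size of the mean of $Y$ is measured by the negative of the free entropy of $\nu$,
\[
\mathcal{E}(\nu)=\iint\log\frac1{|\zeta-\zeta'|}\,d\nu(\zeta)\,d\nu(\zeta')=\sum_{n\geq1}\frac{|\widehat\nu(n)|^2}{n}.
\]
Thus, as $N\to\infty$, we have $d(W,H)\to0$ if and only if $N^2\mathcal{E}(\nu)$, $s$ and $q$ all tend to zero. For infinitesimal arrays, and for $k\geq3$ equal classes, the theorem reduces to
\begin{equation}\label{erf}
d(W,H)=\erf\Bigl(\frac N2\sqrt{\mathcal{E}(\nu)}\Bigr)+o(1).
\end{equation}

Convergence to Haar measure in large dimension has mostly been studied through characters. Rosenthal \cite{Ro}, Porod \cite{Po}, and Hough and Jiang \cite{HJ} treated random rotations and reflections, and M\'eliot \cite{Mel} treated Brownian motion. General character estimates appear in \cite{AGL} and \cite{CE}. The latter paper finds the asymptotically sharp exponent for elements of large trace and deduces cutoff for conjugacy class walks. Our theorem gives the value of the distance, and it allows unrelated classes, arbitrarily small traces, and as few as two factors. For symmetric groups, see \cite{Te} for limit profiles and \cite{TT} for mixing in two steps. Gaussian fluctuations of finitely many traces, for fixed $k$, are part of the theory of second order freeness \cite{MSS}. The main task here is to show that relatively few traces carry almost all the information which distinguishes $W$ from $H$.

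We use no character estimates. Instead we bound the Fisher information of $W$ by integration by parts, in the manner of Malliavin calculus. A motion of $W$ is produced by conjugating its factors, and the divergence of the resulting vector field is a sum over initial segments of long words. Analytic subordination \cite{Bi} shows that these segments have small traces. Vector fields which leave $W$ fixed then improve the estimate repeatedly.

Section 2 collects known facts and proves a quantitative form of asymptotic freeness. Section 3 contains the estimates for free variables, and Section 4 applies them to matrices. The limit theorems are in Section 5.

\section{Preliminaries}

The letters $C$ and $c$ denote positive constants which may change from line to line. They are absolute in this section. Later they may depend on the sequence under consideration, but not on $N$, which is always taken large. We write $|X|=(\Tr X^*X)^{1/2}$, give $\SU(N)$ the corresponding metric and Laplacian $\Delta$, and set $T_n(g)=\Tr g^n$. We need the following facts.

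\begin{enumerate}
\item[(F1)] If $F$ is a function on $\SU(N)^k$ with $|\nabla F|\leq M$, then $\|F-\E F\|_p\leq C_pM/\sqrt N$ under Haar measure, for each $p<\infty$ \cite[Chapter 5]{Me}.
\item[(F2)] Give $T_n$ the weight $|n|$. A polynomial of weighted degree less than $N$ in the $T_n(H)$, $n\geq1$, and their conjugates has the same mean as the same polynomial in the $\sqrt nZ_n$. For $\mathrm{U}(N)$ this is in \cite{DS,DE}. It passes to $\SU(N)$ because such a monomial is either invariant under all unimodular scalars, or has mean zero by invariance under the center.
\item[(F3)] For $1\leq h\leq n/2$ and $0<\eta<1$, the least number of $|\cdot|$-balls of radius $\eta\sqrt h$ covering the rank $h$ projections on $\mathbb{C}^n$ lies between $(c/\eta)^{2h(n-h)}$ and $(C/\eta)^{2h(n-h)}$ \cite{Sz1,Sz2}. Consequently such a ball has invariant probability at most $(C\eta)^{2h(n-h)}$.
\item[(F4)] A polynomial of degree $\ell$, bounded by $1$ on a convex body containing a ball of radius $r$, has gradient at most $C\ell^2/r$ on that body \cite{Wi}.
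\end{enumerate}

Direct calculation gives, for $n\geq1$ and $l\in\mathbb{Z}$,
\begin{equation}\label{lap}
\begin{gathered}
\Delta T_n=-nNT_n-n\sum_{i=1}^{n-1}T_iT_{n-i}+\frac{n^2}{N}T_n,\\
\nabla T_n\cdot\nabla T_l=-nl\Bigl(T_{n+l}-\frac{T_nT_l}{N}\Bigr).
\end{gathered}
\end{equation}
Consider the character with highest weight $\sum_jn_j\omega_j$, where the $\omega_j$ are the fundamental weights, and put $\ell=\sum_jn_j\min(j,N-j)$. Its eigenvalue for $-\Delta$ is at least $\sum_jn_jj(N-j)\geq N\ell/2$. The representation occurs in a tensor product of $\ell$ factors, each $\mathbb{C}^N$ or its dual. The first fundamental theorem of invariant theory therefore yields one more fact.
\begin{enumerate}
\item[(F5)] A class function whose spectrum for $-\Delta$ lies in $[0,NL/2]$ is a polynomial of weighted degree at most $L$ in the $T_n$.
\end{enumerate}

A \emph{word} is a string, not necessarily reduced, in the letters $x^{\pm1},y^{\pm1}$. We abbreviate $W=xy$. Given probability measures $\mu_1,\mu_2$ on $\mathbb{T}$, the symbol $\tau$ denotes the trace when $x$ and $y$ are free unitaries with these distributions. It is applied to matrices entrywise. The next lemma is an algebraic form of subordination. Its proof follows the approach of Haagerup and Dykema to the $S$-transform \cite{Ha,Dy}.

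\begin{lem}\label{sub}
Let $\bx$ be a strictly upper triangular matrix over $C^*(x)$, let $\by$ be an upper triangular matrix of the same size over $C^*(y)$, and put $G=(1-\bx\by)^{-1}$. For scalar upper triangular matrices $u,v$, with $u$ strictly so, define
\[
F_1(v)=\tau[(1-\bx v)^{-1}]^{-1}\,\tau[(1-\bx v)^{-1}\bx],\qquad
F_2(u)=\tau[\by(1-u\by)^{-1}]\,\tau[(1-u\by)^{-1}]^{-1}.
\]
The iterates of $F_1\circ F_2$ at $0$ are eventually constant. If $u$ is their final value and $v=F_2(u)$, then
\[
\tau(G)=(1-uv)^{-1},\qquad\tau(G\bx)=\tau(G)u,\qquad\tau(\by G)=v\tau(G),
\]
and $\tau(Gb)=\tau[(1-\bx v)^{-1}b]$ for every matrix $b$ over $C^*(x)$.
\end{lem}

\begin{proof}
Each iteration fixes at least one more superdiagonal. For any $u,v$ as above, set
\[
\bp=(1-\bx v)^{-1}(\bx-u),\qquad\br=(\by-v)(1-u\by)^{-1}.
\]
Multiplying out verifies the identities
\begin{equation}\label{fac}
\begin{gathered}
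1-\bx\by=(1-\bx v)\bigl[(1-uv)^{-1}-\bp(1-vu)^{-1}\br\bigr](1-u\by),\\
(1-\bx v)^{-1}(1-uv)=1+\bp v,\qquad(1-uv)(1-u\by)^{-1}=1+u\br.
\end{gathered}
\end{equation}
At the fixed point, $\tau(\bp)=\tau(\br)=0$. Hence $(1-\bx v)^{-1}$ and $(1-u\by)^{-1}$ both have trace $(1-uv)^{-1}$. Expand the inverse of the square bracket in a finite geometric series. Freeness removes every term but the first, so that
\[
\tau(b'Gb)=\tau[b'(1-u\by)^{-1}]\,(1-uv)\,\tau[(1-\bx v)^{-1}b]
\]
for $b$ over $C^*(x)$ and $b'$ over $C^*(y)$. All the assertions follow.
\end{proof}

With matrix units $e_{ij}$, the choice
\begin{equation}\label{lin}
\bx=\sum_{j=1}^\ell e_{j,j+1}\otimes x_j,\qquad\by=\sum_{j=1}^\ell e_{j+1,j+1}\otimes y_j
\end{equation}
makes $x_1y_1\cdots x_\ell y_\ell$ the upper right entry of $G$. Every word of length $\ell$ arises in this way, with $x_j\in\{1,x^{\pm1}\}$ and $y_j\in\{1,y^{\pm1}\}$.

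Now divide the matrices $U_jA_jU_j^*$ into two nonempty groups. In expressions involving $\tr$ or $\Tr$, the letters $x$ and $y$ stand for the products over these groups. They are independent and invariant in law under conjugation, and $xy$ has the law of the matrix $W$ of Section 1. We take $\mu_1,\mu_2$ to be the free multiplicative convolutions of the $\nu_{A_j}$ over the two groups, so that $a_n=N\tau(W^n)$. Put
\[
\delta_j=1-|\tr A_j|^2,\qquad\delta=\sum_j\delta_j,\qquad\langle w\rangle=\Tr w-\E\Tr w.
\]
Estimates related to the following one are in \cite{Ka,Pa}. We need its dependence on $\ell$ and its uniformity in $k$.

\begin{prop}\label{app}
There is a constant $C$ such that every word $w$ of length $\ell\leq N^{1/C}$ satisfies
\[
\|\langle w\rangle\|_p\leq C_p\ell\sqrt\delta,\qquad|\E\tr w-\tau(w)|\leq C\ell^C(1+\delta)N^{-2}.
\]
\end{prop}

\begin{proof}
The gradient of $\Tr w$ in $U_j$ is a sum of at most $\ell$ commutators of $U_jA_j^{\pm1}U_j^*$ with unitaries. Each has norm at most $2|A_j-\tr A_j|=2\sqrt{N\delta_j}$. The first estimate follows from (F1).

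We next prove the second estimate for $k=2$, with $\delta_2$ in place of $1+\delta$. Here a quantity is called moderate if it is at most $C\ell^C$, and $\eta$ denotes a moderate multiple of $\delta_2N^{-2}$. Form $G$ from \eqref{lin} using the random matrices. Then $\|G\|\leq\ell+1$ and $\Re G\geq1/2$. With $\tr$ applied entrywise, the matrices
\[
g=\E\tr G,\qquad g^{-1},\qquad u=g^{-1}\E\tr(G\bx),\qquad v=\E\tr(\by G)\,g^{-1}
\]
have moderate norms. Let $\E_i$ be the conditional expectation given $U_i$. Differentiate $G$ under conjugation of $y$, or of $x$, in the direction $e_{ab}$, and contract with $e_{ba}$. Invariance gives
\[
\E_1[G\bx\tr(\by G)]=\E_1[(G-1)\tr G],\qquad\E_2[\tr(G\bx)\by G]=\E_2[(\tr G)(G-1)].
\]
Replacing the traces by their means, we obtain
\[
(\E_1G)(1-\bx v)=1+R_1,\qquad(1-u\by)\E_2G=1+R_2,
\]
where $N\|R_i\|$ is moderate. Thus $(1-\bx v)^{-1}$ and $(1-u\by)^{-1}$ have moderate norms.

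Take $b\in\{1,\bx\}$ and $b'\in\{1,\by\}$. The entries of $\tr[R_1(1-\bx v)^{-1}b]$ and $\tr[b'(1-u\by)^{-1}R_2]$ are sums of moderately many covariances of normalized traces. These traces are invariant under simultaneous conjugation, and their gradients in $U_2$ are at most moderate multiples of $\sqrt{\delta_2/N}$. By (F1), the entries are $O(\eta)$. It follows that
\[
\tau[(1-\bx v)^{-1}]=g+O(\eta),\quad\tau[(1-u\by)^{-1}]=g+O(\eta),\quad\tau(\bp),\tau(\br)=O(\eta).
\]
By \eqref{fac} we have $(1-uv)^{-1}=g+O(\eta)$, and $(1-vu)^{-1}=1+v(1-uv)^{-1}u$ has moderate norm. Now evaluate \eqref{fac} on the free unitaries. The inverse of the square bracket is $(1-u\by)G(1-\bx v)$, which has moderate norm. It therefore changes by $O(\eta)$ when $\bp$ and $\br$ are centered. The calculation in Lemma \ref{sub} gives $\tau(G)=g+O(\eta)$, as required.

For general $k$, let $\mathcal{Q}_\ell$ consist of the polynomials $Q(\mu)$ in the moments $\widehat\mu(n)$, $n\in\mathbb{Z}$, which have weighted degree at most $\ell$ and are bounded by $1$ on probability measures. The convex set of vectors $(\widehat\mu(1),\dots,\widehat\mu(\ell))$ contains a ball of radius $1/(2\ell)$. By (F4), the first and second derivatives of $Q$ are moderate on this set. Taylor's formula and the case $k=2$ give
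\[
|\E Q(\nu_{BU_jA_jU_j^*})-Q(\nu_B\boxtimes\nu_{A_j})|\leq C\ell^C\delta_jN^{-2},\qquad B\in\SU(N).
\]
If $Q\in\mathcal{Q}_\ell$, then $\mu\mapsto Q(\mu\boxtimes\mu')$ is again in $\mathcal{Q}_\ell$. We may therefore replace the factors of a group one at a time, and the errors add. Finally, condition on the spectra of $x$ and $y$, apply the case $k=2$, and note that $\tau(w)$ belongs to $\mathcal{Q}_\ell$ as a function of either distribution.
\end{proof}

\section{Free Multiplicative Convolution near Haar Measure}

In this section $\mu_1,\mu_2$ depend on $N$ and converge weakly, along some sequence $N\to\infty$, to $\mu_1^\infty,\mu_2^\infty$. We assume that one of the following holds:
\begin{enumerate}
\item[(a)] $\mu_1^\infty=m$, and $\mu_2^\infty$ is not a point mass;
\item[(b)] both limits have first moment zero, and $|\widehat{\mu_1^\infty}(2)\widehat{\mu_2^\infty}(2)|<1$.
\end{enumerate}
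Define analytic functions in the unit disk by
\[
f_i(z)=\int\frac{\zeta\,d\mu_i(\zeta)}{1-z\zeta}\Big/\int\frac{d\mu_i(\zeta)}{1-z\zeta}.
\]
Apply Lemma \ref{sub} with $\bx=zx$ and $\by=y$, where $z$ is a nilpotent shift of arbitrary size. This produces power series $u,v$ such that
\begin{equation}\label{scal}
u=zf_1(zv),\qquad v=f_2(u),\qquad g:=\sum_{n\geq0}\tau(W^n)z^n=\frac1{1-uv}.
\end{equation}

\begin{lem}\label{decay}
There are constants $C$ and $\rho<1$ such that $|\tau(w)|\leq C^{j+1}\rho^n$ whenever $w$ is a product, in any order, of $n$ factors $W$ and $j$ additional letters.
\end{lem}

\begin{proof}
There are $r_1,r_2\in(0,1)$ and $c>0$ such that, for large $N$,
\begin{equation}\label{balls}
\sup_{|z|\leq r_2}|f_1(z)|\leq r_1-c,\qquad\sup_{|z|\leq r_1}|f_2(z)|\leq r_2-c.
\end{equation}
It suffices to check this for the limit measures. In case (a) we have $f_1=0$ and $|f_2(0)|<1$, so we take $r_2>|f_2(0)|$ and $r_1$ small. In case (b) we have $f_i(0)=0$ and $|f_1'(0)f_2'(0)|<1$, so we take both radii small with a suitable ratio.

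Represent $w$ as in \eqref{lin}, with one pair $(x,y)$ for each $W$ and one pair for each additional letter. Multiply $x$ by $1+\varepsilon$ in the pairs of the first kind, and multiply both members of the other pairs by $\varepsilon$. The resulting $\bx,\by$ are within $O(\varepsilon)$ in norm of $B_1\otimes x$ and $B_2\otimes y$, where $B_1,B_2$ are scalar contractions.

For these unperturbed matrices, $F_1(v)=f_1(B_1v)B_1$ and $F_2(u)=B_2f_2(uB_2)$. On the balls $\|v\|\leq r_2$ and $\|u\|\leq r_1$ the perturbation changes $F_i$ by $O(\varepsilon)$, independently of the size of the matrices. Indeed, the resolvents which define $F_i$ are bounded there and have real part at least $1/2$. By \eqref{balls} and von Neumann's inequality, $F_1$ and $F_2$ map these balls into each other for a small fixed $\varepsilon$. Lemma \ref{sub} gives
\[
\varepsilon^{2j}(1+\varepsilon)^n|\tau(w)|\leq\|\tau(G)\|\leq(1-r_1r_2)^{-1}.\qedhere
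\]
\end{proof}

Call the sequence of pairs $(\mu_1,\mu_2)$ \emph{regular} if, in addition to (a) or (b),
\begin{equation}\label{reg}
|\tau(x)|\leq|\tau(y)|,\qquad N|\tau(W^n)|\leq\log^4N\quad\text{for }1\leq n\leq\log^2N.
\end{equation}
By Lemma \ref{decay}, the last inequality then holds for all $n\geq1$. We assume regularity in the rest of this section and in Section 4, and we use there the notation
\begin{equation}\label{par2}
t=\tau(y),\qquad s=|t|^2,\qquad q=\tau(x^2)(\tau(y^2)-t^2),\qquad L=\lfloor e^{\sqrt{\log N}}\rfloor.
\end{equation}
Observe that $s+|q|\leq1-c$.

\begin{lem}\label{small}
There is $c_0\in(0,1/2)$ such that
\[
\tau(W^{n+1}),\qquad\tau(yW^{n+1}),\qquad t^j\tau(W^nx^{j+1})
\]
are all $O(N^{-c_0})$, uniformly in $n,j\geq0$.
\end{lem}

\begin{proof}
By Lemma \ref{sub}, $gu=\sum_n\tau(W^nx)z^{n+1}$ and $gv=\sum_n\tau(yW^n)z^n$. By Lemma \ref{decay}, these series are uniformly bounded on a fixed disk of radius greater than one. On the closed unit disk, $g=1+O(N^{-1/2})$, and hence $(gu)(gv)=g(g-1)=O(N^{-1/2})$.

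One of $gu$, $gv$ is thus $O(N^{-1/4})$ on at least half of $\mathbb{T}$. The Poisson inequality for the logarithm of its modulus makes it $O(N^{-c})$ for $|z|\leq1/2$. The three circles theorem extends this, with a smaller $c$, to $|z|\leq1$. If the function in question is $gv$, then $|f_1(0)|\leq|t|=|v(0)|$ is $O(N^{-c})$, and so is $u=zf_1(zv)$. In both cases we obtain
\[
u=O(N^{-c}),\qquad v=f_2(u)=t+O(N^{-c}),\qquad|z|\leq1.
\]
Cauchy's estimates now bound $\tau(yW^{n+1})$ and $\tau(W^nx)$. Moreover, the identity $\sum_n\tau(W^nx^j)z^n=\tau[(1-zvx)^{-1}x^j]$ gives
\[
\tau(W^nx^j)=t^n\tau(x^{n+j})+O(N^{-c}).
\]
The case $j=1$ shows that $t^n\tau(x^{n+1})=O(N^{-c})$, and the last assertion follows.
\end{proof}

The next calculation will provide the covariances in \eqref{gauss}.

\begin{lem}\label{cov}
Set $K_n=\sum_{j=0}^{n-1}t^jx^jW^{n-j}$. For $1\leq n,|l|\leq L$ we have
\[
l\,\tau\bigl((x^{-1}W^lx-W^l)K_n\bigr)=c_{n,l}+O(N^{-c}),
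\]
where $c_{n,n}=nq^n$, $c_{n,-n}=n(1-s^n)$, and all other $c_{n,l}$ vanish.
\end{lem}

\begin{proof}
Fix $e=\pm1$ and $|z|,|w|\leq1-1/L$. We write $\approx$ for equality up to $O(N^{-c})$, an error which absorbs powers of $L$. Put
\begin{align*}
h&=(1-ztx)^{-1},&p&=zxh,&r&=y-t,\\
h'&=(1-w\tau(y^e)x^e)^{-1},&p'&=wx^eh',&r'&=y^e-\tau(y^e).
\end{align*}
Then $G=(1-zW)^{-1}=(1-pr)^{-1}h$ and $\Gamma=(1-wy^ex^e)^{-1}=h'(1-r'p')^{-1}$. Since $\sum_nz^nK_n=h(G-1)$, the quantity in the statement, for $l$ of sign $e$, is $|l|$ times the coefficient of $z^nw^{|l|}$ in
\[
\Phi=\tau\bigl(hG(\Gamma-x^e\Gamma x^{-e})\bigr).
\]
If $p,p'$ were centered, freeness would give, for $b,b'\in C^*(x)$,
\[
\tau\bigl((1-pr)^{-1}b(1-r'p')^{-1}b'\bigr)=\tau(bb')+\frac{\tau(rr')\tau(b)\tau(b'pp')}{1-\tau(rr')\tau(pp')}.
\]
This follows by expansion for small $z,w$ and by analytic continuation. By Lemma \ref{small}, centering changes $p,p'$ by $O(N^{-c})$. The two inverses have norm $O(L)$, and the values found below show that the denominator has modulus at least $c/L$. Hence
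\[
\Phi\approx\frac{\tau(rr')\bigl[\tau(hh')\tau(hpp')-\tau(x^ehh')\tau(x^{-e}hpp')\bigr]}{1-\tau(rr')\tau(pp')}.
\]

Expand these traces in powers of $x$. Lemma \ref{small} bounds $t^{j-1}\tau(x^j)$ for $j\geq1$. It also bounds $t^{j-2}\tau(x^j)$ for $j\geq3$, because $|t^{j-2}\tau(x^j)|^2\leq|t^{j-1}\tau(x^j)|$. The tails of the series are geometric since $|t|\leq1-c$. For $e=1$ we find
\[
\tau(hh')\approx1,\qquad\tau(xhh')\approx0,\qquad\tau(hpp')\approx\tau(pp')\approx zw\tau(x^2),
\]
so that $\Phi\approx qzw/(1-qzw)$. For $e=-1$ we have $pp'=zwhh'$ and $\tau(rr')=1-s$, and only the constant terms contribute. With $\beta=(1-szw)^{-1}$,
\[
\tau(hh')\approx\beta,\quad\tau(h^2h')\approx\beta^2,\quad\tau(x^{-1}hh')\approx zt\beta,\quad\tau(xh^2h')\approx w\bar t\beta^2.
\]
Therefore
\[
\Phi\approx\frac{(1-s)zw}{(1-zw)(1-szw)}=\sum_{n\geq1}(1-s^n)(zw)^n.
\]
Cauchy's estimates on $|z|=|w|=1-1/L$ finish the proof.
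\end{proof}

\section{Products of Two Invariant Matrices}

We return to the random matrices $x,y$ of Section 2. Throughout this section we assume that
\begin{equation}\label{hyp}
\begin{gathered}
(\mu_1,\mu_2)\text{ is regular},\qquad\delta=O(\log N),\\
\text{and either $x$ is a single factor or }|t|\leq N^{-1/10}.
\end{gathered}
\end{equation}
Write $\Ad(g)X=gXg^{-1}$ and $S=\frac13(1+\Ad W+\Ad x)$, and let $\|S\|_0$ be the norm of $S$ on the Hilbert space of matrices with trace zero. We first show that $x,y$ form a quantum expander. Compare \cite{Has} for the case of Haar matrices.

\begin{lem}\label{gap}
There is $c_1>0$ such that $\mathbb{P}(\|S\|_0>1-2c_1)=O(N^{-p})$ for every $p$.
\end{lem}

\begin{proof}
The largest atoms of $\mu_1^\infty$ and $\mu_2^\infty$ have total mass less than one. This is clear in case (a). In case (b), a centered measure has atoms of mass at most $1/2$, with equality only if its second moment has modulus one. By Proposition \ref{app}, there are therefore an integer $r$ and numbers $\alpha_1+\alpha_2<1$ with the following property outside an event of probability $O(N^{-p})$: each arc of length $2\pi/r$ contains at most $\alpha_1N$ eigenvalues of $x$ and at most $\alpha_2N$ eigenvalues of $y$. We condition on such spectra.

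If $\|S\|_0$ is sufficiently close to one, there is a nonzero traceless $X$ with $|[x,X]|^2+|[y,X]|^2\leq\varepsilon^2|X|^2$, where $\varepsilon$ will be chosen below. We pass to a projection by the argument of Connes \cite{Co}. We may take $X$ Hermitian. Subtract a median eigenvalue and keep the larger of the positive and negative parts. This gives a nonzero $B\geq0$ of rank at most $N/2$ with $|[x,B]|,|[y,B]|\leq2\varepsilon|B|$. If $P_\lambda$ is the spectral projection of $B^2$ for $(\lambda,\infty)$, computation in an eigenbasis of $B$ shows that
\[
\int_0^\infty|[x,P_\lambda]|^2\,d\lambda\leq2|[x,B]|\,|B|\leq4\varepsilon\int_0^\infty\Tr P_\lambda\,d\lambda,
\]
and similarly for $y$. Thus some projection $P$ of rank $h\in[1,N/2]$ satisfies $|[x,P]|^2+|[y,P]|^2\leq8\varepsilon h$.

Cut $\mathbb{T}$ into $r$ equal arcs, rotated at random. Two eigenvalues $\zeta,\zeta'$ are separated with probability at most $r|\zeta-\zeta'|$. For some rotation, the part of $P$ outside the corresponding diagonal blocks of $x$ therefore has squared norm at most $r\sqrt h\,|[x,P]|$. A rank $h$ projection nearest to the block diagonal part of $P$ can be chosen block diagonal. So $P$ is within $\eta\sqrt h$ of a block diagonal projection of rank $h$, where $\eta=C\varepsilon^{1/4}$. The same holds for $y$.

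The rotations induce at most $N+1$ partitions of the spectrum. If the blocks have sizes $N_j\leq\alpha_iN$ and the projection has ranks $h_j$ in them, the Schwarz inequality gives
\[
\sum_jh_j(N_j-h_j)\leq\alpha_iN\Bigl(h-\sum_j\frac{h_j^2}{N_j}\Bigr)\leq\alpha_ih(N-h).
\]
By (F3), the block diagonal projections have an $\eta\sqrt h$-net with at most $N^C(C/\eta)^{2\alpha_ih(N-h)}$ elements. Fix these nets in the eigenbases of $x$ and $y$. They are then rotated by independent Haar matrices, and the existence of $P$ forces them to come within $4\eta\sqrt h$ of each other. By (F3) again, this has probability at most
\[
\sum_{1\leq h\leq N/2}N^C\bigl(C\eta^{1-\alpha_1-\alpha_2}\bigr)^{2h(N-h)}\leq e^{-N}
\]
when $\varepsilon$ is small enough.
\end{proof}

For a matrix $K$, let $\partial^1_K$ be the derivative under conjugation of $x$, so that $\partial_K^1x=[K,x]$ and $\partial_K^1y=0$. It is extended by complex linearity in $K$. Define $\partial_K^2$ in the same way for $y$, and put $\partial_K^0=\partial_K^1+\partial_K^2$. If $K$ is itself a function of $(x,y)$, invariance gives
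\begin{equation}\label{ibp}
\E[\partial_K^iF]=-\E[F\dv_iK],\qquad\dv_iK=\sum_{a,b}\partial^i_{e_{ab}}K_{ab}.
\end{equation}
For fixed matrices $B,B'$ we have $\sum_{a,b}(Be_{ab}B')_{ab}=\Tr B\Tr B'$. Divergences of words are calculated with this rule.

The following is the central estimate of the paper.

\begin{prop}\label{fisher}
The law of $W$ is within $o(1)$ in total variation of a conjugation invariant measure whose density $f$ satisfies
\[
\E\,|\nabla\sqrt f(H)|^2\leq N\log^CN.
\]
\end{prop}

\begin{proof}
Let $\chi\in[0,1]$ be a fixed Lipschitz function of $\|S\|_0$ which equals $1$ for $\|S\|_0\leq1-2c_1$ and $0$ for $\|S\|_0\geq1-c_1$. Put $\widetilde\E F=\E[\chi^2F]/\E\chi^2$. By Lemma \ref{gap}, it suffices to study the law of $W$ under $\widetilde\E$. For a random matrix $w$, write
\[
\Lambda(w)=\widetilde\E[w\mid W],\qquad\|w\|_*^2=\widetilde\E\tr(w^*w).
\]

A linear combination of words, with deterministic coefficients, is \emph{admissible} if the lengths of the words and the sum of the moduli of the coefficients are at most $\log^CN$. It is \emph{small} if it is $N^{-c_0}$ times an admissible one. A random matrix is \emph{negligible} if its norm $\|\cdot\|_*$ is at most $N^{-1}\log^CN$. We write $w\equiv w'$ if
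\[
\Lambda(w-w')=Q(W)+\Lambda(\text{small})+\text{negligible},
\]
where $Q(W)$ is an admissible Laurent polynomial in $W$. Such a relation may be multiplied on either side by an admissible Laurent polynomial in $W$. The exponent $C$ will increase finitely many times, while $c_0$ stays fixed. All bounds are uniform over words whose length is at most a given power of $\log N$.

By a \emph{field} we mean a pair $(K^0,K^1)$ of matrix functions of $(x,y)$ which depend linearly on a matrix parameter $X$. The derivative $\partial^0_{K^0}+\partial^1_{K^1}$ sends $W$ to $VW$, where the \emph{velocity} $V$ is
\[
V=(1-\Ad W)K^0+(1-\Ad x)K^1.
\]
The \emph{weight} $\xi$ of the field is defined by $N\Tr(\xi X)=\sum_{i=0,1}(\dv_iK^i+2\chi^{-1}\partial^i_{K^i}\chi)$. By \eqref{ibp}, for smooth $\psi$,
\begin{equation}\label{weight}
\widetilde\E[d\psi_W(VW)]=-N\widetilde\E[\psi(W)\Tr(\xi X)].
\end{equation}
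For fields bounded by a power of $N$, the terms involving $\chi$ are negligible by Lemma \ref{gap}.

For a word $a$, let $Da=\sum\pm\tau(a')a''$. Here each occurrence of $x^{\pm1}$ in $a$ contributes two decompositions $a=a'a''$: the cut just before it with sign $+$, and the cut just after it with sign $-$. For admissible words $a,b$, the weights are, up to negligible terms,
\begin{equation}\label{weights}
\begin{aligned}
&\tau(b)a-\tau(a)b&&\text{for the field }(aXb,0),\\
&b\,Da-(D(b^{-1}))^*a&&\text{for the field }(0,aXb).
\end{aligned}
\end{equation}
Indeed, the divergences give exactly these expressions with $\tr$ in place of $\tau$, and Proposition \ref{app} justifies the replacement.

\emph{Step 1.} Let $V$ be a combination of at most two terms $\pm aXb$, where $a,b$ are words of length at most $\ell\leq\log^CN$, and suppose that $\Tr V=0$. Put $M=\lceil\log^2N\rceil$ and $J=(\ell+M)\lceil\log N\rceil$. We claim that $V_0=\Ad(W^J)V$ is the velocity of a field whose weight is small plus negligible.

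Define $V_{j+1}=\Ad(W^J)SV_j$. The field
\[
K^1=\frac13\sum_{j<M}V_j,\qquad K^0=K^1+\sum_{j<M}\sum_{n<J}\Ad(W^n)SV_j,
\]
where the sums start at zero, has velocity $V_0-V_M$. Each component is a combination of terms $\gamma aXb\gamma^{-1}$, with coefficients of total modulus at most $\log^CN$. The word $\gamma$ is admissible, begins with $W^J$, and consists of factors $W$ and at most $M$ additional letters $x$.

By Lemma \ref{decay}, $\tau(\gamma a)$ and $\tau(\gamma b^{-1})$ are $O(N^{-1})$. So the contribution of $K^0$ in \eqref{weights} is small. A nonempty initial segment of $\gamma a$ or $\gamma b^{-1}$ either has the form $W^{n+1}$ or $W^nx$, or it contains $W^J$. Lemma \ref{small} applies in the first case and Lemma \ref{decay} in the second. Hence $D(\gamma a)-\gamma a$ and $D(\gamma b^{-1})-\gamma b^{-1}$ are small. Apart from small terms, the contribution of $K^1$ is thus made up of the expressions
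\[
(b\gamma^{-1})(\gamma a)-(\gamma b^{-1})^*(\gamma a)=0.
\]

It remains to produce the velocity $V_M$. This is done by the field with both components equal to $\frac13(1-S)^{-1}V_M$, the inverse being taken on traceless matrices. On the support of $\chi$, this field and its first derivatives are at most $N^C(1-c_1)^M|X|$. Its weight is negligible, and the claim is proved.

\emph{Step 2.} We show that $a\equiv0$ for every admissible word $a$. The field $(0,aX)$ has the traceless velocity $V=aX-xaXx^{-1}$. Subtract from it the field $(\sum_{n<J}\Ad(W^n)V,0)$ and the field of Step 1. The result has velocity zero, so its weight $\xi$ satisfies $\Lambda(\xi)=0$ by \eqref{weight}. In view of \eqref{weights},
\[
Da\equiv\sum_{n<J}\bigl[\tau(W^{-n})W^na-\tau(W^na)W^{-n}-\tau(x^{-1}W^{-n})W^nxa+\tau(W^nxa)x^{-1}W^{-n}\bigr].
\]
By Lemma \ref{small} and the identity $x^{-1}=yW^{-1}$, this reduces to
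\[
Da\equiv a+\sum_{n<J}\tau(W^nxa)\,yW^{-n-1}.
\]
For $a=y$ the left side vanishes and the sum is small. Thus $y\equiv0$, and therefore
\begin{equation}\label{Da}
a\equiv Da\quad\text{for every admissible word }a.
\end{equation}

Now let $a$ have length $\ell$, take $J$ as in Step 1, and put $b_j=(x^{-1}W^{-J})^ja$ for $0\leq j\leq M$. In $D(W^{-J-1}b_j)$ the first cut has initial segment $y^{-1}$, and it contributes $\bar t\,b_{j+1}$. The inverses of the other initial segments have the form $W^{n+1}$ or $yW^{n+1}$, or else they contain $W^J$ and at most $\ell+M+1$ additional letters. Their contribution is small, by Lemmas \ref{small} and \ref{decay}. So \eqref{Da} gives
\[
b_j\equiv\bar t\,W^{J+1}b_{j+1},\qquad0\leq j<M,
\]
uniformly in $j$. Multiply by $(\bar tW^{J+1})^j$ and add. We obtain $a\equiv(\bar tW^{J+1})^Mb_M$, and the right side is negligible because $|t|\leq1-c$.

The small term in the relation $a\equiv0$ is again made of admissible words, so we may apply the result to it. After $\lceil1/c_0\rceil$ repetitions we find that, for every admissible $w$,
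\begin{equation}\label{cond}
\Lambda(w)=Q(W)+\text{negligible},\qquad Q(W)\text{ admissible}.
\end{equation}

\emph{Step 3.} Let $X$ be traceless and $V=X$. Adding $(\sum_{n<J}\Ad(W^n)X,0)$ to the field of Step 1 gives a field of constant velocity $X$. Its weight $\xi$ is admissible plus negligible. Let $\Xi$ be the traceless part of $N\Lambda(\xi)$. By \eqref{weight}, the law of $W$ under $\widetilde\E$ has logarithmic derivative $\Tr(\Xi X)$ in the direction $X$. Smoothing by the heat kernel and using lower semicontinuity, we see that this law has a density $f$ with
\[
4\,\E|\nabla\sqrt f(H)|^2\leq N\|\Xi\|_*^2.
\]

By \eqref{cond}, $\Xi$ is within $\log^CN$ of the span of the vectors $W^n-\tr W^n$, $0<|n|\leq\log^CN$. By Proposition \ref{app} and regularity, $T_n(W)$ has $L^2$ norm at most $\log^CN$ for $n\neq0$ in any such range. The Gram matrix of these vectors is therefore within $o(1)$ of the identity. Integration by parts and \eqref{lap} give
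\[
|\widetilde\E\tr(\Xi W^n)|=\frac{|\widetilde\E\Delta T_n(W)|}{|n|N}\leq\log^CN.
\]
So the projection of $\Xi$ on the span also has norm at most $\log^CN$. Hence $\|\Xi\|_*\leq\log^CN$.
\end{proof}

Set $\mathbf{T}=(T_n/\sqrt n)_{n=1}^L$ and $\sigma=L^{-2}$, and let $Z'$ be a standard Gaussian vector in $\mathbb{C}^L$ independent of everything else. Define $Y$ by \eqref{gauss} with $a_n=N\tau(W^n)$ and the parameters \eqref{par2}. Write $Y^L,Z^L$ for the first $L$ terms of $Y,Z$.

\begin{lem}\label{clt}
Both $d(\mathbf{T}(W)+\sigma Z',Y^L)$ and $d(\mathbf{T}(H)+\sigma Z',Z^L)$ tend to zero.
\end{lem}

\begin{proof}
We use Stein's method; compare \cite{DSt}. For $j\geq0$ and $r\geq1$,
\[
\dv_2(x^jW^r)=\sum_{i=1}^r\bigl[\Tr(x^{j+1}W^{i-1})\Tr(yW^{r-i})-\Tr(x^jW^i)\Tr(W^{r-i})\bigr].
\]
For words of length $O(L)$, Proposition \ref{app} shows that $\Tr w\Tr w'$ equals $N\tau(w)\langle w'\rangle+N\tau(w')\langle w\rangle$ plus a constant, with an error $N^{o(1)}$ in $L^2$. The constants may be discarded because a divergence has mean zero. After multiplication by $t^j$, Lemma \ref{small} applies to all the coefficients $\tau(\cdot)$ except $\tau(y)$ and $\tau(1)$, which occur when $i=r$. Thus, for $n\leq L$,
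\begin{align*}
N^{-1}\dv_2K_n&=\sum_{j<n}t^j\bigl(t\langle x^{j+1}W^{n-j-1}\rangle-\langle x^jW^{n-j}\rangle\bigr)+O(N^{-c})\\
&=t^n\langle x^n\rangle-\langle W^n\rangle+O(N^{-c})
\end{align*}
in $L^2$. The term $t^n\langle x^n\rangle$ is also $O(N^{-c})$, by \eqref{hyp}. On the other hand, Proposition \ref{app} and Lemma \ref{cov} give
\[
N^{-1}\partial^2_{K_n}T_l(W)=l\tr\bigl((x^{-1}W^lx-W^l)K_n\bigr)=c_{n,l}+O(N^{-c}).
\]
Let $\Psi$ be a smooth function of $T_1(W),\dots,T_L(W)$, and let $\partial_l$ be the Wirtinger derivative in $T_l$, where $T_{-l}=\overline{T_l}$. By \eqref{ibp},
\begin{equation}\label{stein}
\E[(T_n(W)-a_n)\Psi]=\sum_lc_{n,l}\,\E\partial_l\Psi+O(N^{-c})(\|\Psi\|_\infty+\|\nabla\Psi\|_\infty).
\end{equation}
The variables $\sqrt nY_n$ satisfy this identity with no error. Take $Y$ independent of $W$, put $\mathbf{a}=\E Y^L$, and differentiate
\[
\E\phi\bigl(\mathbf{a}+(\mathbf{T}(W)-\mathbf{a})\cos\theta+(Y^L-\mathbf{a})\sin\theta\bigr),\qquad0\leq\theta\leq\pi/2.
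\]
The main terms cancel by \eqref{stein} and its conjugate. Hence $|\E\phi(\mathbf{T}(W))-\E\phi(Y^L)|\leq N^{-c}\|\phi\|_{C^2}$.

For a Borel set $B$, the function $\phi(z)=\mathbb{P}(z+\sigma Z'\in B)$ has $C^2$ norm $N^{o(1)}$, uniformly in $B$. So $d(\mathbf{T}(W)+\sigma Z',Y^L+\sigma Z')\to0$. The real covariance matrix of $Y^L$ is at least $(1-s-|q|)/2$, and therefore $d(Y^L+\sigma Z',Y^L)=O(\sigma^2\sqrt L)\to0$.

For $H$, combine $\E[\Psi\Delta T_n]=-\E[\nabla\Psi\cdot\nabla T_n]$ with \eqref{lap} and (F2). This gives \eqref{stein} with $a_n=s=q=0$, and the rest of the argument is the same.
\end{proof}

\begin{prop}\label{two}
Under the assumptions \eqref{hyp}, $d(W,H)=d(Y,Z)+o(1)$.
\end{prop}

\begin{proof}
Take $f$ from Proposition \ref{fisher}, and project $\sqrt f$ on the spectral subspace of $-\Delta$ for $[0,NL/2]$. The squared $L^2$ error is at most $2L^{-1}\log^CN\to0$. By (F5), the projection is $Q(\mathbf{T})$ for a real valued polynomial $Q$ of weighted degree at most $L$. So the law of $W$ is within $o(1)$ of the measure with density $Q(\mathbf{T})^2$.

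On polynomials of degree at most $L$ in $Z^L$, each real partial derivative has $L^2$ operator norm at most $\sqrt{2L}$. By (F2) and Taylor's formula, for $z\in\mathbb{C}^L=\mathbb{R}^{2L}$,
\[
\|Q(\mathbf{T}(H)+z)-Q(\mathbf{T}(H))\|_2=\|Q(Z^L+z)-Q(Z^L)\|_2\leq e^{\sqrt{2L}\|z\|_1}-1.
\]
For $z=\sigma Z'$, the right side tends to zero in $L^2$. Thus, up to $o(1)$ in total variation, the law of $(W,Z')$ has density $Q(\mathbf{T}+\sigma Z')^2$ relative to the law of $(H,Z')$. This density is a function of $\mathbf{T}+\sigma Z'$ alone. Consequently, by Lemma \ref{clt},
\[
d(W,H)=d(\mathbf{T}(W)+\sigma Z',\mathbf{T}(H)+\sigma Z')+o(1)=d(Y^L,Z^L)+o(1).
\]
Finally, the relative entropy of $(Y_n)_{n>L}$ with respect to $(Z_n)_{n>L}$ is at most $C\sum_{n>L}(|a_n|^2+(s+|q|)^{2n})$. It tends to zero by Lemma \ref{decay}, and Pinsker's inequality completes the proof.
\end{proof}

\section{Products of Conjugacy Classes in $\SU(N)$}

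We return to the notation of Section 1. In particular, $s$ and $q$ are given by \eqref{par}. First moments multiply under $\boxtimes$, so the convolution over a group of factors has first moment of modulus at most $\exp(-\frac12\sum\delta_j)$. For second moments we have
\begin{equation}\label{second}
\widehat{\mu\boxtimes\mu'}(2)=\widehat\mu(2)\widehat{\mu'}(1)^2+\widehat\mu(1)^2\widehat{\mu'}(2)-\widehat\mu(1)^2\widehat{\mu'}(1)^2.
\end{equation}

\begin{thm}\label{main}
For $k\geq2$ and $A_1,\dots,A_k\in\SU(N)$, numbered by increasing $|\tr A_j|$, let $W$ be a product of independent uniform elements of their conjugacy classes. Define $Y$ by \eqref{par} and \eqref{gauss}. Then
\[
\lim_{N\to\infty}\ \sup_{k\geq2}\ \sup_{A_1,\dots,A_k}\ |d(W,H)-d(Y,Z)|=0.
\]
\end{thm}

\begin{proof}
It suffices to show that every sequence of data with $N\to\infty$ has a subsequence along which the difference tends to zero. We pass to subsequences without further mention. Until the last two paragraphs, assume that $\delta\leq21\log N$.

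Suppose that $|a_n|>\log^4N$ for some $n\leq\log^2N$. Proposition \ref{app} gives $\|T_n(W)-a_n\|_2=O(\log^{5/2}N)$, while $\|T_n(H)\|_2=\sqrt n$. The event $|T_n|>\frac12\log^4N$ shows that $d(W,H)\to1$. The $n$th coordinate shows that $d(Y,Z)\to1$ as well. We may therefore assume that $|a_n|\leq\log^4N$ for all $n\leq\log^2N$.

Next we choose the two groups. If $|\tr A_1|\leq N^{-1/10}$, we separate the first factor from the others. Otherwise we take the shortest initial segment whose product of normalized traces has modulus at most $N^{-1/10}$. This modulus is at least $N^{-1/5}$. In either case, let $x$ correspond to the group with the smaller first moment in modulus. Then $|\tau(x)|\leq N^{-1/3}$, and either $x$ is a single factor or $|\tau(y)|\leq N^{-1/10}$.

The parameters $s,q$ of \eqref{par} and \eqref{par2} differ by $O(N^{-1/5})$. In the first case this is immediate. In the second case, both $\nu'$ and the convolution over the final segment have first moment at most $N^{-3/4}$ in modulus. Each of them is therefore a convolution of two measures whose first moments are at most $N^{-1/10}$ in modulus. By \eqref{second}, all the parameters concerned are $O(N^{-1/5})$.

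Write $x_0=x-\tr x$ and $y_0=y-\tr y$. Then
\[
\Tr W-a_1=\Tr(x_0y_0)+\tau(y)\langle x\rangle+\tau(x)\langle y\rangle+N^{-1}\langle x\rangle\langle y\rangle,
\]
and the last three terms tend to zero in $L^2$. Conditionally on the spectra, Schur orthogonality gives
\[
\E\Tr(x_0y_0)\Tr(x'y')=\frac{\Tr(x_0x')\Tr(y_0y')}{N^2-1}
\]
for $(x',y')=(x_0,y_0)$ and for $(x',y')=(x_0^*,y_0^*)$. By Proposition \ref{app},
\[
\E|\Tr W-a_1|^2=1-s+o(1),\qquad\E(\Tr W-a_1)^2=q+o(1).
\]
If $s+|q|\to1$, then $\Tr W$ and $Y_1$ lie, with probability tending to one, in strips whose width tends to zero. Since $\Tr H$ converges in law to $Z_1$, both distances again tend to one.

There remains the case $s+|q|\leq1-c$. We may assume that $\mu_i\to\mu_i^\infty$ weakly. Then $\mu_1^\infty\boxtimes\mu_2^\infty=m$, so $uv=0$ in the formal identities \eqref{scal} for the limit measures. If their $t=v(0)$ is nonzero, then $u=0$, $v=t$ and $f_1=0$. This means that $\mu_1^\infty=m$, and (a) holds. If $t=0$, then (b) holds. So \eqref{hyp} is satisfied, and Proposition \ref{two} gives the result. Since $s+|q|\leq1-c$, the change of $O(N^{-1/5})$ in $s$ and $q$ alters the law of $Y$ by $o(1)$ in relative entropy.

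To remove the restriction on $\delta$, we show that $d(Y,Z)\to0$ whenever $\delta\geq20\log N$. In that case the factors $2,\dots,k$ can be divided into three groups, each with first moment at most $N^{-2}$ in modulus. By \eqref{second}, $s,q\to0$. Also $\nu=\mu_1\boxtimes\mu_2$, where $|\widehat{\mu_i}(1)|\leq N^{-2}$ and $\widehat{\mu_2}(2)\to0$. Condition (b) holds, so $|a_n|\leq CN\rho^n$ by Lemma \ref{decay}. Each $\mu_i$ is within $O(N^{-2})$ in variation of a centered measure, and the convolution of two centered measures is $m$. The derivative bound for $\mathcal{Q}_n$ in the proof of Proposition \ref{app} gives $|a_n|\leq Cn^C/N$. Hence $\sum_n|a_n|^2/n\to0$, and $d(Y,Z)\to0$.

If now $\delta>21\log N$, choose an initial segment of the factors for which $\sum\delta_j$ lies between $20\log N$ and $21\log N$. By what has been proved, its product is within $o(1)$ of $H$. Further convolution cannot increase the distance to Haar measure, so $d(W,H)\to0$ too.
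\end{proof}

In the next two statements, $k\geq2$ and the matrices $A_j$ depend on $N$, and $N\to\infty$.

\begin{cor}
For an arbitrary triangular array of conjugacy classes, the following assertions are equivalent:
\begin{enumerate}
\item $d(W,H)\to0$.
\item $N^2\mathcal{E}(\nu)\to0$, $s\to0$, and $q\to0$.
\end{enumerate}
Moreover, \eqref{erf} holds whenever $s,q\to0$.
\end{cor}

\begin{proof}
If $s,q\to0$, then $d(Y,Z+\E Y)\to0$. The squared norm of $\E Y$ is $N^2\mathcal{E}(\nu)$, and so $d(Z+\E Y,Z)=\erf(\frac N2\sqrt{\mathcal{E}(\nu)})$, where $\erf(\infty)=1$. This proves \eqref{erf}, and shows that (2) implies (1). If (1) holds, then $d(Y_1,Z_1)\to0$ by Theorem \ref{main}. This forces $s,q\to0$, and \eqref{erf} gives the remaining condition.
\end{proof}

\begin{cor}
Formula \eqref{erf} holds under each of the following hypotheses:
\begin{enumerate}
\item $\prod_{j\geq3}|\tr A_j|\to0$.
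\item $\min_j|\tr A_j|\to1$. This includes every array for which the measures $\nu_{A_j}$ are infinitesimal.
\item $k\geq3$, and all the classes in each row are equal.
\end{enumerate}
\end{cor}

\begin{proof}
Under (1), divide $2,\dots,k$ into even and odd indices. By the ordering, both groups have first moment at most $\prod_{j\geq3}|\tr A_j|^{1/2}$ in modulus. So $s,q\to0$ by \eqref{second}. Under (2) or (3), pass to a subsequence on which the product in (1) converges. If its limit is zero, then (1) applies. Otherwise $|a_1|\to\infty$, and both sides of \eqref{erf} tend to one.
\end{proof}

We close with three examples, in which $N$ is a multiple of $12$.

First, let $A_1$ be an involution with trace zero, and let $t$ be the product of the other normalized traces. Then $\widehat\nu(1)=0$, but $a_2=Nt^2$. The distance tends to one if $N|t|^2\to\infty$, so the first moment of $\nu$ no longer decides convergence.

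Second, let $k=2$ and let both traces vanish. Then $\nu=m$ exactly, and $d(W,H)\to0$ if and only if $\tr(A_1^2)\tr(A_2^2)\to0$. For instance, a random traceless involution times a random traceless element of order three is asymptotically Haar distributed in total variation. The product of two traceless involutions is asymptotically singular.

Third, let $k=2$, let $A_1$ have equally spaced eigenvalues, and suppose that $|\tr A_2|\to r\in(0,1)$. Then $a_n=0$ for $n<N$, so $N^2\mathcal{E}(\nu)\to0$ by Lemma \ref{decay}. The distance converges to the distance between $Z$ and $(\sqrt{1-r^{2n}}\,Z_n)_{n\geq1}$, which lies strictly between zero and one.

\begin{thebibliography}{99}
\bibitem{AGL} N. Avni, I. Glazer and M. Larsen, \emph{Fourier and small ball estimates for word maps on unitary groups}, arXiv:2402.11108.
\bibitem{BW} H. Bercovici and J.-C. Wang, \emph{Limit theorems for free multiplicative convolutions}, arXiv:math/0612278.
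\bibitem{Bi} P. Biane, \emph{Processes with free increments}, Math. Z. 227 (1998).
\bibitem{CE} \emph{Character estimates in compact Lie groups and $L^q$-mixing of word measures}, arXiv:2612.09211.
\bibitem{Co} A. Connes, \emph{Classification of injective factors}, Ann. of Math. 104 (1976).
\bibitem{DE} P. Diaconis and S. N. Evans, \emph{Linear functionals of eigenvalues of random matrices}, Trans. Amer. Math. Soc. 353 (2001).
\bibitem{DS} P. Diaconis and M. Shahshahani, \emph{On the eigenvalues of random matrices}, J. Appl. Probab. 31A (1994).
\bibitem{DSt} C. D\"obler and M. Stolz, \emph{Stein's method and the multivariate CLT for traces of powers on the classical compact groups}, Electron. J. Probab. 16 (2011).
\bibitem{Dy} K. Dykema, \emph{On the S-transform over a Banach algebra}, J. Funct. Anal. 231 (2006).
\bibitem{Ha} U. Haagerup, \emph{On Voiculescu's R- and S-transforms for free non-commuting random variables}, Fields Inst. Commun. 12 (1997).
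\bibitem{Has} M. B. Hastings, \emph{Random unitaries give quantum expanders}, Phys. Rev. A 76 (2007).
\bibitem{HJ} B. Hough and Y. Jiang, \emph{Cut-off phenomenon in the uniform plane Kac walk}, arXiv:1211.2031.
\bibitem{Ka} V. Kargin, \emph{Subordination for the sum of two random matrices}, Ann. Probab. 43 (2015).
\bibitem{Me} E. Meckes, \emph{The random matrix theory of the classical compact groups}, Cambridge University Press, 2019.
\bibitem{Mel} P.-L. M\'eliot, \emph{The cut-off phenomenon for Brownian motions on symmetric spaces of compact type}, arXiv:1210.0480.
\bibitem{MSS} J. A. Mingo, P. \'Sniady and R. Speicher, \emph{Second order freeness and fluctuations of random matrices II. Unitary random matrices}, Adv. Math. 209 (2007).
\bibitem{Pa} F. Parraud, \emph{On the operator norm of non-commutative polynomials in deterministic matrices and iid Haar unitary matrices}, Probab. Theory Related Fields 182 (2022).
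\bibitem{Po} U. Porod, \emph{The cut-off phenomenon for random reflections}, Ann. Probab. 24 (1996).
\bibitem{Ro} J. S. Rosenthal, \emph{Random rotations: characters and random walks on $SO(N)$}, Ann. Probab. 22 (1994).
\bibitem{Sz1} S. J. Szarek, \emph{Nets of Grassmann manifold and orthogonal group}, Proceedings of the Research Workshop on Banach Space Theory, University of Iowa, 1982.
\bibitem{Sz2} S. J. Szarek, \emph{Metric entropy of homogeneous spaces}, Banach Center Publ. 43 (1998).
\bibitem{Te} L. Teyssier, \emph{Cutoff profiles for conjugacy invariant random walks on symmetric groups}, arXiv:2605.28770.
\bibitem{TT} L. Teyssier and P. Th\'evenin, \emph{Characters of symmetric groups: sharp bounds on virtual degrees and the Witten zeta function}, preprint, 2024.
\bibitem{Vo} D. Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. 104 (1991).
\bibitem{Wi} D. R. Wilhelmsen, \emph{A Markov inequality in several dimensions}, J. Approx. Theory 11 (1974).
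\end{thebibliography}

\end{document}
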